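# Planted CSPs with Limited Independence Are NP-Hard Below the Refutation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guruswami, Hsieh, Kothari and Manohar solve noisy planted $k$-XOR on any hypergraph with $\tilde O(n^{k/2})$ constraints. We show that their approach needs only $\log n$-wise independent noise, and that in this generality the exponent $k/2$ is optimal under *worst-case* assumptions.

Fix $k\ge3$ and a rational noise rate $\eta\in[1/4,1/2)$. With $n^{k/2-\delta}$ constraints, finding an assignment almost as good as the planted one is NP-hard under randomized reductions, even for $n^{\Omega(\delta)}$-wise independent noise. Under the randomized Exponential Time Hypothesis, the threshold for $\log n$-wise independent noise is $n^{k/2}$ up to polylogarithmic factors. For $t$-wise independent noise with $t$ a large constant, the threshold exponent is $k/2+\Theta_k(1/t)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The same results hold for planted $(k+1)$-SAT under one explicit quiet planting. Our hard instances may repeat constraints when $k=3$ or $t$ is constant. We do not prove hardness for fully independent noise.

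## 1 Introduction

Polynomial-time algorithms for noisy $k$-XOR start to work at about $n^{k/2}$ constraints. Feldman, Perkins and Vempala [FPV15] reached this threshold on random hypergraphs. Guruswami, Hsieh, Kothari and Manohar [GHKM23] reached it in the *semirandom* model, where the hypergraph is arbitrary and only the noise is random. Below it, the known algorithms for random instances take time $n^{O(\ell)}$ with about $\ell(n/\ell)^{k/2}$ constraints [RRS17, BHLM26].

**Evidence for the threshold.** The evidence that $n^{k/2}$ is a barrier is of two kinds. There are lower bounds for restricted algorithms, such as statistical queries [FPV18], sum-of-squares [KMOW17] and low-degree polynomials [Mao26]. There are also reductions from other average-case problems [BBTV25, BH26]. Classical hardness of approximation [Hås01, FLP16] does not locate the threshold, since it persists at densities where semirandom instances are easy.

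**How much randomness is needed?** The analysis of [GHKM23] rests on matrix concentration, which depends on few moments of the noise. This suggests a model closer to the worst case, where the adversary also chooses the noise distribution, subject to every $t$ noise bits being independent. We show that in this model worst-case complexity determines the threshold.

**Theorem 1** (Main result, informal Theorems 2 and 3). *Fix $k\ge3$ and a rational $\eta\in[1/4,1/2)$. Consider noisy planted $k$-XOR on a worst-case hypergraph, with repeated constraints allowed and $\log n$-wise independent noise of rate $\eta$. For a small constant $\varepsilon$, finding an assignment of value $1-\eta-\varepsilon$ is*

- *possible in polynomial time with $\tilde O(n^{k/2})$ constraints;*
- *NP-hard under randomized reductions with $n^{k/2-\delta}$ constraints, for every $\delta>0$;*
- *impossible in polynomial time with $n^{k/2}/\mathrm{polylog}(n)$ constraints, under the randomized Exponential Time Hypothesis.*

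Thus, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, an algorithm that improves the exponent of [GHKM23] at these noise rates must use independence among polynomially many noise bits at once. This holds for every algorithmic technique, including Gaussian elimination. To our knowledge, it is the first worst-case hardness result that matches the $n^{k/2}$ threshold in a planted model.

**Our key insight.** Just below the threshold, one can superimpose several planted assignments so that each sees the others as valid noise. This gives a gadget with three equally good solutions, which a reduction can write down without knowing which one a witness will choose. The difficulty is to connect such gadgets without losing density. We connect them by linear equations that do not depend on the hidden assignments.

**Related work.** The closest result in spirit is due to Feige and Kilian [FK01]. They prove NP-hardness of semirandom independent set just below their algorithm's threshold, where the random graph becomes too sparse to constrain a monotone adversary. Blanc, Koch, Strassle and Tan [BKST25] derive sample-time tradeoffs for PAC learning from NP-hardness. Alon and Nussboim [AN08] study random graphs under limited independence.

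Planting several assignments at once goes back to Achlioptas, Jia and Moore [AJM05]; see [ABG+26] for recent statistical query lower bounds. Anderson, Manohar and Xu [AMX26] give algorithms for the complementary model of a random hypergraph with adversarial signs.

### 1.1 Our model and results

Variables take values in $\{\pm1\}$, and $x_C=\prod_{i\in C}x_i$. The arity $k$ is a constant. A hypergraph is a multiset of at most $n^{k+1}$ tuples of variables. The *value* of an assignment is the fraction of constraints it satisfies.

**Definition 1.1** (Noisy $k$-XOR with $t$-wise independence). Fix a hypergraph $\mathcal H$ of $k$-tuples, an assignment $x^*$, and $\eta\in[0,1/2)$. Draw signs $(\xi_C)_{C\in\mathcal H}$ from any distribution in which each is $-1$ with probability $\eta$ and every $t$ of them are independent. The instance consists of the equations $x_C=b_C$, where $b_C=\xi_Cx^*_C$. We call $C$ *corrupted* if $\xi_C=-1$, and we write $\gamma=1-2\eta$.

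For SAT, we read $-1$ as "true". A clause with scope $C$ and negation pattern $\nu$ is violated by $x$ exactly when the entrywise product $\nu\odot x|_C$ is all ones. Define a distribution on $\{\pm1\}^{k+1}$ by
$$Q_k(y)=2^{-(k+1)}\Big(1-\frac{1+y_{k+1}}2\,y_1\cdots y_k\Big).$$
Under $Q_k$ the last literal is uniform. If it is true, the others are uniform. If it is false, the others are uniform subject to an odd number being true. The lowest nonconstant Fourier coefficient of $Q_k$ has degree $k$, so the threshold of [FPV15] for $Q_k$ is $n^{k/2}$.

**Definition 1.2** (Planted $(k+1)$-SAT with $t$-wise independence). Fix a hypergraph of $(k+1)$-tuples and an assignment $x^*$. Draw $t$-wise independent patterns $y(C)$, each with law $Q_k$, and give clause $C$ the negations $y(C)\odot x^*|_C$.

With full independence these are the models of [GHKM23]. An algorithm *$\varepsilon$-solves the problem at $(t,m)$* if, with probability at least $2/3$, it outputs an assignment of value at least $1-\eta-\varepsilon$ for XOR, or $1-\varepsilon$ for SAT. This must hold for all large $n$, every hypergraph with at least $m$ tuples, every $x^*$, and every admissible distribution.

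The randomized Exponential Time Hypothesis (rETH) says that 3-SAT with $L$ clauses has no randomized $2^{o(L)}$-time algorithm [IPZ01].

**Theorem 2** (Hardness). *Fix $k\ge3$ and a rational $\eta\in[1/4,1/2)$. There is $\varepsilon>0$ such that the following hold for the problems in both definitions. Here $\delta>0$, $a\ge1$ and $\theta,\beta\in(0,1)$ are arbitrary constants.*

1. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm $\varepsilon$-solves the problem at $t=n^\theta$ and $m=n^{k/2-\delta}/t^{k/2-1}$.*
2. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, none does so at constant $t\ge2$ and $m=n^{\frac k2\cdot\frac t{t-1}-\delta}$.*
3. *Under rETH, for some constant $a'$, none does so at $t=\log^an$ and $m=n^{k/2}/\log^{a'}n$.*
4. *Let $\ell=n^\beta$. Under rETH, for some constant $a'$, no algorithm running in time $2^{\ell/\log^{a'}n}$ does so at $t=\log^an$ and $m=\ell(n/\ell)^{k/2}$.*

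*For $k\ge4$, items 1, 3 and 4 hold even if no two constraints have the same set of variables.*

**Theorem 3** (Algorithm). *Let $k\ge2$, $t\ge4$, $\eta\in[0,1/2)$ and $\varepsilon\in(0,1)$. For a constant $c_k$, suppose*
$$m\ \ge\ c_k\,n^{\frac k2+\frac{8(k+3)}t}\cdot\frac{\log^3n}{\varepsilon^4\gamma^4}.$$
*There is a polynomial-time algorithm for Definition 1.1 that discards at most $\varepsilon m$ constraints, chosen from $\mathcal H$ alone. With probability $1-O(1/n)$, it identifies exactly which remaining constraints are corrupted and finds an assignment of value at least $1-\eta-\varepsilon$. Under the same bound with $\gamma=1/2$, it $\varepsilon$-solves the problem of Definition 1.2.*

For $t\ge\log n$, Theorem 3 gives the guarantee of [GHKM23, Theorem 3] with $\tilde O(n^{k/2})$ constraints. The design of the algorithm is theirs. We simplify its bookkeeping and replace its concentration step.

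**What remains open.** Theorem 2 does not cover fully independent noise, noise rates below $1/4$, or other planting distributions. Item 4 follows the curve of [RRS17, BHLM26], but we give no matching subexponential algorithm under limited independence.

## 2 Technical Overview

### 2.1 Two explanations for one instance

Take a hypergraph in which every $t$ equations are linearly independent. A random hypergraph with slightly fewer than $n^{k/2}/t^{k/2-1}$ edges has this property. For a uniform assignment $\lambda$, the parities $\lambda_C$ are then $t$-wise independent.

Set $b_C=1$ when $\lambda_C=1$, and choose $b_C$ uniformly otherwise. The all-ones assignment sees $t$-wise independent noise of rate $1/4$, and so does $\lambda$. This *block* of equations stores one bit, namely which of the two assignments is the planted one.

Three assignments can be superimposed too. The majority of three uniform signs agrees with each of them with probability $3/4$. So the right-hand sides $\mathrm{Maj}(\lambda_{1,C},\lambda_{2,C},\lambda_{3,C})$ give a block that stores a choice among three options.

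### 2.2 The challenge of connecting blocks

To encode an NP-hard problem, the choices in different blocks must interact. Letting two blocks share many variables does not help. The candidate assignments are independent, so the choice in one block would determine the choice in the other, and propagation would solve the instance. We could instead reserve one position of each equation for a shared Boolean variable. That leaves only $k-1$ positions to randomize the noise, and the density falls to $n^{(k-1)/2}$.

Our solution gives each variable $v$ of a 1-in-3-SAT instance a block with candidates $\mathbf 1$ and $\lambda_v$. Each clause $(v_1,v_2,v_3)$ gets a block with candidates $\lambda_{v_1},\lambda_{v_2},\lambda_{v_3}$. The clause is satisfied exactly when the entrywise product of the three variable choices is a candidate of the clause block.

This product relation is linear, and its equations do not mention the $\lambda_v$. The reduction knows their correct right-hand sides, so it can add truly independent noise to them. It can therefore include as many of them as it needs.

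### 2.3 From XOR to SAT

In each block, half of the equations are certain to hold, and which half depends on at most one bit of the witness. We store that bit in a *switch* variable, which becomes the last literal of a clause. One construction then yields both hardness results.

### 2.4 Organization

Section 3 collects tools. Section 4 proves Theorem 2, and Section 5 proves Theorem 3.

## 3 Preliminaries

### 3.1 The source of hardness

A 1-in-3-SAT clause consists of three distinct, unnegated variables and is satisfied when exactly one is true. The next fact is Dinur's quasilinear PCP theorem [Din07], followed by degree reduction [PY91] and constant-size gadgets [Sch78].

**Fact 3.1.** *There are constants $d,\varepsilon_0>0$ and a polynomial-time map from 3-CNF formulas with $L$ clauses to 1-in-3-SAT instances $\Phi$ with $N\le L\,\mathrm{polylog}(L)$ clauses, in which every variable occurs in between $1$ and $d$ clauses. If the formula is satisfiable, so is $\Phi$. Otherwise every assignment violates at least $\varepsilon_0N$ clauses of $\Phi$.*

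### 3.2 Even covers

Let $I=[k]\times[s]$. For $f\in\{\pm1\}^I$ and $C\in[s]^k$, write $f(C)=\prod_jf(j,C_j)$.

An *even cover* in a list of tuples is a nonempty set of positions such that, in each coordinate, every value occurs an even number of times. If a set of positions contains no even cover and $f$ is uniform, then the corresponding signs $f(C)$ are independent and uniform. This is because every nonempty subproduct is a nontrivial character of $f$.

The following estimate is standard; see [LPS97].

**Lemma 3.2.** *Sample a list of $M'$ independent uniform tuples from $[s]^k$.*

*(a) If $M'\le s^{k/2}/(40\,t^{k/2-1})$, then with probability at least $0.99$ there is no even cover of size at most $t$.*

*(b) If $t\ge2$ is constant and $s\le M'\le s^{\frac k2\cdot\frac t{t-1}-\Omega(1)}$, then with probability $1-o(1)$ only $o(M')$ positions lie in such covers.*

*Proof.* An even cover has even size $2q$, and in each coordinate its entries can be matched into equal pairs. There are $(2q-1)!!\le q^q$ matchings. So the expected number of covers of size $2q$ is at most
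$$\binom{M'}{2q}\Big(\frac qs\Big)^{qk}\le\Big(\frac e2\cdot\frac{M'q^{k/2-1}}{s^{k/2}}\Big)^{2q}.$$
In case (a), the sum over $2q\le t$ is below $0.01$. In case (b), it is $O(1+(M'/s^{k/2})^t)=o(M')$. Apply Markov's inequality. ∎

### 3.3 Matrix moments and expander decomposition

The matrix Khintchine inequality (see [Tro16]) says that for symmetric $V\times V$ matrices $A_i$, uniform independent signs $\epsilon_i$ and an integer $p\ge1$,
$$\mathbb E\,\mathrm{tr}\Big(\sum_i\epsilon_iA_i\Big)^{2p}\le V\Big(2p\,\Big\|\sum_iA_i^2\Big\|\Big)^p.$$
Symmetrization extends it to independent signs $\xi_i$ with arbitrary means:
$$\mathbb E\,\mathrm{tr}\Big(\sum_i(\xi_i-\mathbb E\xi_i)A_i\Big)^{2p}\le V\Big(8p\,\Big\|\sum_iA_i^2\Big\|\Big)^p.\tag{1}$$

We write $L_G$ for the unnormalized Laplacian of $G$, and $L_e$ for that of a single edge.

**Lemma 3.3.** *For a suitable $\Lambda=O_k(\log^2n/\varepsilon^2)$ with $\Lambda\ge1$, the following holds. Given $W>0$ and a multigraph with $V$ vertices and $E\le n^{2k+2}$ edges, one can efficiently delete at most $\varepsilon E+VW\Lambda$ edges so that every remaining component $G$ with an edge has $\lambda_2(L_G)\ge W$.*

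*Proof.* Repeatedly remove vertices of degree below $W\Lambda$. Then apply expander decomposition [GHKM23, Fact 3.5]. It deletes at most $\varepsilon E$ edges and leaves pieces with normalized spectral gap $\Omega(\varepsilon^2/\log^2E)\ge1/\Lambda$, where self-loops are added to preserve degrees. For $f\perp\mathbf 1$ on a piece $G$,
$$f^\top L_Gf\ge\Lambda^{-1}\min_c\sum_v\deg(v)(f_v-c)^2\ge W\|f\|^2.\qquad∎$$

## 4 From 1-in-3-SAT to Planted XOR and SAT

Theorem 2 follows from the next lemma. Asymptotic notation refers to $N\to\infty$.

**Lemma 4.1** (Reduction). *Fix $k\ge3$ and a rational $\eta\in[1/4,1/2)$. There are $c,\varepsilon>0$ with the following property. Let $\Phi$ be as in Fact 3.1. Let $t\ge2$, $s/\log N\to\infty$ and $M/s\to\infty$, with $M$ divisible by $ks$. Suppose that either*

*(a) $M\le c\,s^{k/2}/t^{k/2-1}$, or*

*(b) $t$ is constant and $M\le s^{\frac k2\cdot\frac t{t-1}-\Omega(1)}$.*

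*In randomized time $\mathrm{poly}(N,M)$ one can produce a $k$-XOR instance and a $(k+1)$-SAT instance on at most $8kNs$ variables such that, for large $N$:*

- *If $\Phi$ is satisfiable, then with probability at least $0.99$ the hypergraphs have between $NM$ and $6NM$ tuples and, conditioned on them, the instances are mixtures of the distributions in Definitions 1.1 and 1.2.*
- *If $\Phi$ is unsatisfiable, then with probability $1-o(1)$ every assignment has value below $1-\eta-\varepsilon$ and $1-\varepsilon$, respectively.*

### 4.1 The construction

A *cloud* is a set of $ks$ variables indexed by $I$. We create a cloud $u_v$ for each variable $v$ of $\Phi$, two clouds $u'_B$ and $z_B$ for each clause $B$, and one padding cloud $o$. We also create switch variables $\pi_B$, one per clause, and $\pi_0$. Since $\Phi$ has at most $3N$ variables, the total is at most $8kNs$.

A *guarded equation* consists of a monomial $x_C$ of degree $k$, a switch $\pi$, and signs $\sigma,b$. It is read as "if $\sigma\pi=1$ then $x_C=b$".

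**Construction 4.2.**

1. **Lists.** Greedily color the variables and clauses of $\Phi$ with $g=3d+1$ colors, so that each variable and the clauses containing it all have distinct colors. Sample $gM$ independent uniform tuples from $[s]^k$. Split this list into $g$ sublists of length $M$, one per color.

2. **Candidates.** Sample an independent uniform $\lambda_v\in\{\pm1\}^I$ for each variable $v$.

3. **Variable blocks.** For each $v$ and each $C$ in the sublist of its color, add the monomial $u_v(C)$ with switch $\pi_0$ and $\sigma=\lambda_v(C)$. Set $b=1$ if $\sigma=1$, and choose $b$ uniformly otherwise.

4. **Clause blocks.** For each $B=(v_1,v_2,v_3)$ and each $C$ in the sublist of its color, let $c_a=\lambda_{v_a}(C)$. Add the monomial $z_B(C)$ with switch $\pi_B$, $\sigma=c_2c_3$ and $b=\mathrm{Maj}(c_1,c_2,c_3)$.

5. **Link blocks.** Fix a list of $M/(ks)$ monomials of the form $\omega=\prod_{j\le k-3}o(j,i_j)$, all distinct if possible. For each clause $B$, each $i\in I$ and each $\omega$ in this list, add the two monomials
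$$u_{v_1}(i)\,u_{v_2}(i)\,u'_B(i)\,\omega\qquad\text{and}\qquad u'_B(i)\,u_{v_3}(i)\,z_B(i)\,\omega.$$
They go into blocks $(B,1)$ and $(B,2)$, respectively. Each has switch $\pi_0$ and a fresh uniform $\sigma$. Set $b=1$ if $\sigma=1$, and choose $b$ uniformly otherwise.

6. **Cleanup.** In case (b), find all even covers of size at most $t$ in the full list of Step 1 by exhaustive search. Delete the equations built from their positions.

The **XOR instance** keeps the equations $x_C=b$ and flips each right-hand side independently with probability $1/2-\gamma\ge0$.

The **SAT instance** turns each guarded equation into a clause on the $k$ variables of its monomial, followed by its switch. The negations are $\nu_{k+1}=\sigma$ and independently sampled $\nu_1,\dots,\nu_k$, uniform subject to $\nu_1\cdots\nu_k=-b$.

Finally, in both instances we negate each variable independently with probability $1/2$.

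There are between $3N$ and $6N$ blocks, each with $M$ equations before cleanup. Take $c=1/(40g)$. By Lemma 3.2, with probability at least $0.99$ the surviving list has no even cover of size at most $t$ and each block loses $o(M)$ equations. We call such a list *good*.

In case (a) with $k\ge4$, we have $M/(ks)\le s^{k-3}$, so the monomials $\omega$ are distinct. A good list has no repeated tuple. Hence no two constraints have the same set of variables.

### 4.2 Completeness

Fix a good list. This fixes both hypergraphs. Let $w$ be a satisfying $0/1$ assignment of $\Phi$. Define an assignment $x^\circ$, using entrywise products, by
$$u_v=\lambda_v^{w_v},\qquad u'_B=u_{v_1}u_{v_2},\qquad z_B=u_{v_1}u_{v_2}u_{v_3},\qquad o=\mathbf 1,\qquad\pi_0=1.$$
Set $\pi_B=-1$ if $v_1$ is the true variable of $B$, and $\pi_B=1$ otherwise. Note that $z_B=\lambda_{v_a}$, where $v_a$ is the true variable of $B$.

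**Claim 4.3.** *Under $x^\circ$, the pairs $(\sigma\pi,\,b\,x_C)$ of the guarded equations are $t$-wise independent. Each equals $(1,1)$ with probability $1/2$, and each of $(-1,1)$ and $(-1,-1)$ with probability $1/4$.*

*Proof.* Each pair is a function of fresh coins and of the at most three signs $\lambda_v(C)$ used by its equation. Take any $t$ equations. By the coloring, those that use a given $\lambda_v$ come from distinct positions of the list. These positions contain no even cover. So all the signs used are independent and uniform, and the $t$ pairs are independent.

It remains to compute the law of one pair. In every block $\sigma$ is uniform.

- In a link or variable block, $\sigma=1$ implies $x_C=1=b$. If $\sigma=-1$, then $b$ is a fresh sign.
- In a clause block with $v_1$ true, $x_C=c_1$ and $\pi=-1$. If $\sigma\pi=1$, then $c_2\ne c_3$ and $b=c_1$. Otherwise $b\,x_C=c_2c_1$ is uniform.
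- In a clause block with $v_a$ true for $a\in\{2,3\}$, we have $x_C=c_a$ and $\pi=1$. If $\sigma=1$, then $b=c_2=c_3$. Otherwise $b\,x_C=c_1c_a$ is uniform. ∎

So $b\,x^\circ_C$ has mean $1/2$. After the extra flips, the XOR noise is $t$-wise independent with mean $\gamma$.

For SAT, the pattern $y=\nu\odot x^\circ|_C$ has $y_{k+1}=\sigma\pi$. Its first $k$ entries are uniform subject to having product $-b\,x^\circ_C$. By Claim 4.3, the patterns are $t$-wise independent with law $Q_k$.

The assignment $x^\circ$ is correlated with the noise, and the final negations remove this correlation. They leave the noise unchanged and replace $x^\circ$ by a uniform $x^*$ independent of it. Conditioned on $x^*$, the instances are as in Definitions 1.1 and 1.2.

### 4.3 Soundness for XOR

Suppose $\Phi$ is unsatisfiable. The final negations do not affect the optimum, and cleanup changes values by $o(1)$ with probability $1-o(1)$. So we ignore both steps.

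Since $s/\log N\to\infty$, Hoeffding's inequality gives $\mu=o(1)$ such that, with probability $1-o(1)$,
$$\Big|\frac1s\sum_{i\in[s]}\prod_{v\in T}\lambda_v(j,i)\Big|\le\mu\tag{2}$$
for every $j\in[k]$ and every nonempty subset $T$ of a clause. Fix such candidates $\lambda_v$. All expectations below are over the remaining randomness, including the lists.

The constraints within a block are now independent, and they involve $O(s)$ variables. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every assignment has value within $O(\sqrt{s/M})=o(1)$ of its expected value on every block. This holds for both instances. It therefore suffices to bound expected values.

Fix an assignment $x$. The *score* $S_J$ of a block $J$ is the average over its equations of $2\,\mathbb E[b\,x_C]$. The expected XOR value of $x$ on $J$ is $\frac12+\frac\gamma2S_J$.

For $f,f'\in\{\pm1\}^I$ and uniform $C\in[s]^k$, let
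$$\langle f,f'\rangle=\mathbb E[f(C)f'(C)],\qquad\mathrm{dist}(f,f')=\Pr[f(C)\ne f'(C)].$$
The inner product factors as the product of the $k$ normalized inner products on the parts $\{j\}\times[s]$.

Since $2\,\mathrm{Maj}(c_1,c_2,c_3)=c_1+c_2+c_3-c_1c_2c_3$, the scores of variable and clause blocks are
$$S_v=\langle u_v,\mathbf 1\rangle+\langle u_v,\lambda_v\rangle,\qquad S_B=\alpha_1+\alpha_2+\alpha_3-\alpha_0,$$
where $\alpha_a=\langle z_B,\lambda_{v_a}\rangle$ for $a=1,2,3$ and $\alpha_0=\langle z_B,\lambda_{v_1}\lambda_{v_2}\lambda_{v_3}\rangle$. The score of a link block is the average of its monomials.

**Claim 4.4.** *For every clause $B=(v_1,v_2,v_3)$ and variable $v$:*

*(i) $\sum_{a=0}^3|\alpha_a|\le1+3\mu$.*

*(ii) $|S_v|\le1+\mu$, and some $w_v\in\{0,1\}$ satisfies $S_v\le1-\mathrm{dist}(u_v,\lambda_v^{w_v})+2\mu$.*

*(iii) $S_{B,1}+S_{B,2}\le2-\frac2k\,\mathrm{dist}(z_B,u_{v_1}u_{v_2}u_{v_3})$.*

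*Proof.* (i) Write $\alpha_a=\prod_j\alpha_{a,j}$. By (2), on each part the four vectors defining the $\alpha_a$ have a Gram matrix of norm at most $1+3\mu$. Hence $\sum_a\alpha_{a,j}^2\le1+3\mu$ for each $j$. Now use $|\alpha_a|\le|\alpha_{a,1}\alpha_{a,2}|$ and Cauchy–Schwarz.

(ii) Write $P=\langle u_v,\mathbf 1\rangle=\prod_jP_j$ and $P'=\langle u_v,\lambda_v\rangle=\prod_jP'_j$. By (2),
$$|P_j|+|P'_j|=\max_\pm\big|\mathbb E_i\,u_v(j,i)(1\pm\lambda_v(j,i))\big|\le1+\mu.$$
The AM–GM inequality on the first two parts gives $\sqrt{|P|}+\sqrt{|P'|}\le1+\mu$. In particular $|S_v|\le1+\mu$.

By symmetry assume $P\ge P'$, and take $w_v=0$. If $P'>0$, then $\sqrt{P'}$ is at most both $(1+\mu)/2$ and $1+\mu-P$. Multiplying these bounds gives $P'\le\frac{1-P}2+2\mu$, which is also true when $P'\le0$. Thus
$$S_v\le\frac{1+P}2+2\mu=1-\mathrm{dist}(u_v,\mathbf 1)+2\mu.$$

(iii) Let $\rho$ be the fraction of $i\in I$ with $z_B(i)\ne u_{v_1}(i)u_{v_2}(i)u_{v_3}(i)$. For such $i$ and every $\omega$, the two link monomials have opposite signs. So $S_{B,1}+S_{B,2}\le2-2\rho$. A union bound over the $k$ parts shows that the distance is at most $k\rho$. ∎

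**Lemma 4.5.** *Let $\kappa=\varepsilon_0/(13(k+2d))$. For large $N$ and every assignment $x$, the average of $1-S_J$ over all blocks is at least $\kappa$.*

*Proof.* Let $\Delta_J=\max(0,1-S_J)$. Every score is at most $1+o(1)$, so it suffices to bound the average of $\Delta_J$ from below.

Take the assignment $w$ from Claim 4.4(ii), and let $B$ be a clause that it violates. Put $f=\prod_{v\in B}\lambda_v^{w_v}$. Since $f$ is not the product of exactly one candidate, (2) shows that the score of $f$ in block $B$ is at most $4\mu$. Replacing $f$ by $z_B$ changes the score by at most $4\,\mathrm{dist}(z_B,f)$.

By the triangle inequality and Claim 4.4,
$$\mathrm{dist}(z_B,f)\le\frac k2(\Delta_{B,1}+\Delta_{B,2})+\sum_{v\in B}\Delta_v+6\mu.$$
It follows that
$$\Delta_B+2k(\Delta_{B,1}+\Delta_{B,2})+4\sum_{v\in B}\Delta_v\ge1-o(1).$$
Sum this over the at least $\varepsilon_0N$ violated clauses. Each variable occurs at most $d$ times, so
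$$(2k+4d)\sum_J\Delta_J\ge(1-o(1))\,\varepsilon_0N.$$
There are at most $6N$ blocks, which proves the lemma. ∎

Hence every assignment has XOR value at most $1-\eta-\gamma\kappa/2+o(1)$.

### 4.4 Soundness for SAT

Let $\phi_J$ be the expected fraction of guarded equations in $J$ that $x$ violates, meaning that $\sigma\pi=1$ and $b\,x_C=-1$. Given such a violation, the corresponding clause is false with probability $2^{-(k-1)}$.

**Claim 4.6.** *Every block satisfies $1-S_J\le8\phi_J+o(1)$.*

*Proof.* First let $J$ be a link or variable block. If $\pi_0=1$, then $\phi_J$ is the average of $\frac14\mathbb E[(1+\sigma)(1-x_C)]$, which is $\frac14(1-S_J)\pm o(1)$. If $\pi_0=-1$, then $\phi_J=\frac14\pm o(1)$, while $1-S_J\le2+o(1)$.

Now let $J=B$ be a clause block. Write $S_B=S'+S''$, with $S'=\alpha_2+\alpha_3$ and $S''=\alpha_1-\alpha_0$. Using (2),
$$4\phi_B=\begin{cases}\mathbb E[(1-z_B(C)c_2)(1-z_B(C)c_3)]=1-S'\pm o(1)&\text{if }\pi_B=1,\\[2pt]\mathbb E[(1-c_2c_3)(1-z_B(C)c_1)]=1-S''\pm o(1)&\text{if }\pi_B=-1.\end{cases}$$
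So one of $S',S''$ is at least $1-4\phi_B-o(1)$. By Claim 4.4(i), $|S'|+|S''|\le1+o(1)$, so the other is at least $-4\phi_B-o(1)$. Add the two bounds. ∎

With Lemma 4.5, every assignment violates at least a $2^{-k}\kappa/4-o(1)$ fraction of the clauses. Taking $\varepsilon=\min(\gamma\kappa/4,\,2^{-k}\kappa/8)$ completes the proof of Lemma 4.1.

### 4.5 Finishing the proof of Theorem 2

Given $\Phi$, we choose $n$ as described below and set $s=\lfloor n/(8kN)\rfloor$. We apply Lemma 4.1 and pad to $n$ variables. We then run the supposed algorithm for its allotted time and accept if its output has the required value. This accepts satisfiable $\Phi$ with probability at least $0.66$, and unsatisfiable $\Phi$ with probability $o(1)$.

For items 1, 3 and 4, take the largest $M$ allowed in case (a). The hypotheses of the lemma hold whenever $n/(Nt)$ and $n/(N\log N)$ tend to infinity. The number of constraints is then
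$$\Omega\big(n^{k/2}/(Nt)^{k/2-1}\big).\tag{3}$$

*Item 1.* Take $n=N^r$ for a constant integer $r>\max(1/(1-\theta),\,k/\delta)$. Then (3) exceeds the required $m$, and the whole procedure runs in time $\mathrm{poly}(N)$.

*Item 2.* We may assume $\delta<1/2$. Use case (b) with $M=\Theta(s^{\frac k2\cdot\frac t{t-1}-\delta/2})$ and $n=N^r$, for a constant integer $r>4k/\delta$. Then $NM$ exceeds the required $m$.

*Item 3.* Take $n=2^{\lceil\sqrt N\rceil}$. Then $Nt\le\log^{a+2}n$, so (3) is $n^{k/2}/\mathrm{polylog}(n)$. The running time is $2^{O(\sqrt N)}$, which contradicts rETH by Fact 3.1.

*Item 4.* Take the least $n$ with $\ell\ge c'Nt$, for a large constant $c'$. Then (3) exceeds $\ell(n/\ell)^{k/2}$, and $\ell=O(N\log^aN)$. For large $a'$, the running time is $2^{o(L)}$ in the notation of Fact 3.1. This contradicts rETH. ∎

## 5 Identifying Corrupted Constraints Under Limited Independence

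We follow the strategy of [GHKM23]: pass to 2-XOR, decompose into expanders, and solve a semidefinite program (SDP) on each piece. Throughout, let $p=\min(\lfloor t/4\rfloor,\lceil\log_2n\rceil)$.

### 5.1 Exact recovery on an expander

**Lemma 5.1.** *Let $G$ be a multigraph on $V$ vertices with $\lambda_2(L_G)\ge W$. Let $(\xi_i)$ and $(\xi'_j)$ be two families of signs that are jointly $4p$-wise independent, with respective means $\gamma_1,\gamma_2\in[\gamma,1]$. Give each edge $e$ labels $i(e)$ and $j(e)$, and suppose that the edges carrying any one label form a graph of maximum degree at most $\Delta$.*

*Put $\zeta_e=\xi_{i(e)}\xi'_{j(e)}$. Suppose we observe $\zeta_e\,y_uy_v$ for each edge $e=uv$, where $y\in\{\pm1\}^V$ is unknown. Then an SDP recovers all the $\zeta_e$, except with probability at most $V\big(256p\Delta/(W\gamma^4)\big)^p$.*

*Proof.* Let $\hat L_e=L_G^{\dagger/2}L_eL_G^{\dagger/2}$. These matrices sum to the projection $\Pi$ onto $\mathbf 1^\perp$. Put
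$$Z=\sum_e\zeta_e\hat L_e-\gamma_1\gamma_2\Pi.$$
The quantity $\mathrm{tr}\,Z^{2p}$ is a polynomial of degree at most $4p$ in the signs. To bound its expectation, we may therefore assume full independence.

Decompose
$$Z=\sum_i(\xi_i-\gamma_1)A_i+\gamma_1\sum_j(\xi'_j-\gamma_2)A'_j,$$
where $A_i=\sum_{i(e)=i}\xi'_{j(e)}\hat L_e$ and $A'_j=\sum_{j(e)=j}\hat L_e$.

Let $\bar A_i=\sum_{i(e)=i}\hat L_e$. The degree bound gives $\|\bar A_i\|\le R:=2\Delta/W$. Since $-\bar A_i\preceq A_i\preceq\bar A_i$, we can write $A_i=\bar A_i^{1/2}T_i\bar A_i^{1/2}$ with $T_i$ symmetric and $\|T_i\|\le1$. Thus $A_i^2\preceq R\bar A_i$, and so $\|\sum_iA_i^2\|\le R$. In the same way, $\|\sum_j(A'_j)^2\|\le R$.

Apply (1) to both sums, conditioning on $\xi'$ for the first. Minkowski's inequality then gives $\mathbb E\,\mathrm{tr}\,Z^{2p}\le V(32pR)^p$. By Markov's inequality, $\|Z\|\le\gamma^2/2$ except with the stated probability. In that event,
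$$\sum_e\zeta_eL_e\succeq\frac{\gamma^2}2L_G.\tag{4}$$

Now maximize $\sum_{e=uv}\zeta_e\,y_uy_vX_{uv}$ over matrices $X\succeq0$ with unit diagonal, to additive error $\gamma^2/4$. For the analysis, switch signs so that $y=\mathbf 1$. The objective then equals
$$\sum_e\zeta_e-\tfrac12\Big\langle X,\sum_e\zeta_eL_e\Big\rangle.$$
The all-ones matrix attains $\sum_e\zeta_e$, so (4) forces $\langle X,L_G\rangle\le1$. Hence $X_{uv}\ge1/2$ on every edge. After undoing the switch, the sign of $X_{uv}$ is $y_uy_v$, which reveals $\zeta_e$. ∎

### 5.2 Finishing the proof of Theorem 3

We discard at most $9\varepsilon m$ constraints and rescale $\varepsilon$ at the end. Let
$$K=\frac{\varepsilon^2m}{4\Lambda n^{k/2}}.$$
For large enough $c_k$, the assumption on $m$ gives
$$K\ge256\,p\,n^{(k+3)/p}/\gamma^4.\tag{5}$$

Let $h=\lfloor k/2\rfloor$. Write each tuple as $(u,\alpha,\beta)$ with $\alpha,\beta\in[n]^h$, where $u$ is a single variable if $k$ is odd and is absent otherwise.

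**Even $k$.** View each constraint as an edge joining $\alpha$ and $\beta$ in two copies of $[n]^h$. Apply Lemma 3.3 with $W=K$, which discards at most $2\varepsilon m$ constraints. On each component, apply Lemma 5.1 with $\xi'\equiv1$, distinct labels, and $\Delta=1$.

**Odd $k$, Step 1: large groups.** Let $K_1=\lceil K\Lambda/\varepsilon\rceil$. While some $K_1$ remaining constraints agree on $(u,\alpha)$, or agree on $(u,\beta)$, remove them as a group. View each removed constraint as an edge from a new vertex for its group to its other $h$-tuple.

This is a noisy 2-XOR instance on at most $m/K_1+n^h$ vertices. Solve it as in the even case. The number of constraints discarded is at most $\varepsilon m+(m/K_1+n^h)K\Lambda\le3\varepsilon m$.

**Step 2: pairs.** Let $D=\lfloor\varepsilon m/n\rfloor$, so $D\ge2K$. Partition the remaining constraints into *stars* of $2D$ constraints with a common $u$, discarding at most $2\varepsilon m$ leftovers. Split each star into a left and a right half.

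Build a graph on two copies of $[n]^{2h}$. For each left $C=(u,\alpha,\beta)$ and right $C'=(u,\alpha',\beta')$ in the same star, join $(\alpha,\alpha')$ in the first copy to $(\beta,\beta')$ in the second. Give this edge the sign $b_Cb_{C'}$. The variable $u$ cancels, so this is a 2-XOR instance with noise $\xi_C\xi_{C'}$.

The graph has at most $mD/2$ edges. Since Step 1 has terminated, the edges involving one constraint have maximum degree at most $K_1$. Apply Lemma 3.3 with $W=KK_1$. It deletes at most
$$\varepsilon mD/2+2n^{k-1}KK_1\Lambda\le\varepsilon mD$$
edges. Lemma 5.1 with $\Delta=K_1$ then recovers $\xi_C\xi_{C'}$ on all surviving edges.

**Step 3: votes.** Discard each constraint that lost more than half of its $D$ edges. There are at most $4\varepsilon m$ of these. For every other $C$, output the majority of $\xi_C\xi_{C'}$ over its surviving partners $C'$.

The vote is correct whenever the partners' signs have positive sum. The set of partners has size at least $K$ and depends only on $\mathcal H$. By (1) in dimension one and Markov's inequality, the vote fails with probability at most $(8p/(K\gamma^2))^p$.

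**Success probability.** Every discarded set depends only on $\mathcal H$. The total number of graph vertices and votes is $O(n^{k+1})$, and each use of Lemma 5.1 has $\Delta/W=1/K$. By (5) and a union bound, all steps succeed with probability $1-O(n^{-2})$.

**Finding the assignment.** For XOR, solve the retained uncorrupted equations by Gaussian elimination. They are consistent because $x^*$ satisfies them. By Chebyshev's inequality, at most $(\eta+\varepsilon)m$ equations are corrupted with probability $1-O(1/n)$. So the solution has value $1-\eta-O(\varepsilon)$.

For SAT, associate to each clause the equation $x_C=-\nu_1\cdots\nu_k$ on its first $k$ variables. These equations form an instance of Definition 1.1 with $\eta=1/4$, so we can run the algorithm above. If a retained equation is uncorrupted, impose it. It makes an odd number of the clause's first $k$ literals true. If it is corrupted, the definition of $Q_k$ implies that the last literal is true under $x^*$, so impose that instead.

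The resulting linear system is satisfied by $x^*$, and each of its solutions satisfies every retained clause. Rescaling $\varepsilon$ completes the proof. ∎

## References

- [ABG+26] A. Ahmadi, K. Banihashem, I. Gholami, M. Hajiaghayi, J. Olkowski. Quiet planting for $k$-SAT, multiple solutions of arbitrary geometry. arXiv:2606.15979.
- [AJM05] D. Achlioptas, H. Jia, C. Moore. Hiding satisfying assignments: two are better than one. JAIR, 2005.
- [AMX26] P. Anderson, P. Manohar, J. Xu. Certifiable near-optimality: a simple framework for unifying search and refutation for (semi)random CSPs. arXiv:2609.38367.
- [AN08] N. Alon, A. Nussboim. $k$-wise independent random graphs. FOCS 2008.
- [BBTV25] K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. STOC 2025.
- [BH26] G. Bresler, A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.
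- [BHLM26] A. Basu, J.-T. Hsieh, A. Lin, P. Manohar. Solving random planted CSPs below the $n^{k/2}$ threshold. arXiv:2507.10833.
- [BKST25] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. FOCS 2025.
- [Din07] I. Dinur. The PCP theorem by gap amplification. JACM, 2007.
- [FK01] U. Feige, J. Kilian. Heuristics for semirandom graph problems. JCSS, 2001.
- [FLP16] D. Fotakis, M. Lampis, V. Paschos. Sub-exponential approximation schemes for CSPs: from dense to almost sparse. STACS 2016.
- [FPV15] V. Feldman, W. Perkins, S. Vempala. Subsampled power iteration: a unified algorithm for block models and planted CSP's. NeurIPS 2015.
- [FPV18] V. Feldman, W. Perkins, S. Vempala. On the complexity of random satisfiability problems with planted solutions. SICOMP, 2018.
- [GHKM23] V. Guruswami, J.-T. Hsieh, P. Kothari, P. Manohar. Efficient algorithms for semirandom planted CSPs at the refutation threshold. arXiv:2309.16897.
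- [Hås01] J. Håstad. Some optimal inapproximability results. JACM, 2001.
- [IPZ01] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? JCSS, 2001.
- [KMOW17] P. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC 2017.
- [LPS97] H. Lefmann, P. Pudlák, P. Savický. On sparse parity check matrices. Designs, Codes and Cryptography, 1997.
- [Mao26] S. Mao. Near optimal algorithms for noisy $k$-XOR under low-degree heuristic. arXiv:2604.10457.
- [PY91] C. Papadimitriou, M. Yannakakis. Optimization, approximation, and complexity classes. JCSS, 1991.
- [RRS17] P. Raghavendra, S. Rao, T. Schramm. Strongly refuting random CSPs below the spectral threshold. STOC 2017.
- [Sch78] T. Schaefer. The complexity of satisfiability problems. STOC 1978.
- [Tro16] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.
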